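# On a Smooth Penalty Proof of the Ioffe–Outrata Calmness Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** The note has two parts. The first gives an elementary proof of the Ioffe–Outrata criterion for local error bounds of lower semicontinuous functions on $\mathbb R^n$, with the original assumptions and constants. Ekeland's principle and the subdifferential sum rule are both replaced by a single minimization, over a ball, of the function plus an explicit smooth penalty. The second part derives the outer coderivative condition for calmness/subregularity of closed-graph mappings between Euclidean spaces, together with its necessity when the graph is also convex. No subdifferential calculus is used in either part.

**Keywords** Error bound · Calmness · Metric subregularity · Outer subdifferential · Decrease principle

**Mathematics Subject Classifications (2020)** Primary 49J52 · 49J53 · Secondary 90C31

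## 1 Introduction

A function whose subgradients stay away from zero outside a level set must grow at least linearly with the distance to that set. Results of this kind go back to Ioffe [9] and have been developed in many directions, see [2, 7, 13]. In finite dimensions, Ioffe and Outrata [10, Theorem 2.1] gave the principle a pointwise form in terms of the outer subdifferential. They derived their calmness criteria for set-valued mappings from that theorem.

The usual proof has two steps. Ekeland's principle gives a point $w$ which minimizes $f^++c\|\cdot-w\|$. The added term has its kink exactly at $w$, so a sum rule for a lower semicontinuous and a Lipschitz function is then needed to extract a small subgradient of $f$. This is the route of [10], of [11], and of the streamlined treatment by Cuong and Kruger [6, Lemma 2.2 and Proposition 3.1]. The closely related *decrease principle* is obtained in [5, Theorem 3.2.8] from a multidirectional mean value inequality, and in [1, Theorem 23] from Ekeland's principle and the fuzzy sum rule. In $\mathbb R^n$ Ekeland's principle has a short proof [8], so the real cost lies in the sum rule, which requires a decoupling of variables and a limiting argument of its own.

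Our aim is to remove both steps. We replace the cone by a hyperboloid, which has no kink and is everywhere less steep than the cone. A minimizer of the penalized function then supplies the required subgradient directly, with no loss in the constant. The only existence result needed is that a lower semicontinuous function attains its minimum on a compact set.

The ingredients are classical. Adding a paraboloid to force an interior minimum is the standard solution of a 1967 Putnam problem [12]. Smooth penalties are the theme of the Borwein–Preiss principle [3], whose finite dimensional form [4, Section 2.5] is the closest earlier argument known to us (see Remark 1 below). Smoothing $\|u\|$ to $\sqrt{\|u\|^2+\eta^2}$ is a familiar device, for instance in the theory of viscosity solutions. Our contribution is the resulting proof of the criterion, which we have not seen elsewhere. The statements proved are known.

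Section 2 contains the complete proof of [10, Theorem 2.1]. Section 3 deduces the criteria for set-valued mappings [10, Propositions 2.2, 2.3 and Theorem 2.8]. The qualification conditions in the last section of [10] are not discussed.

We now fix the notation. Norms are Euclidean, except in Remark 2, and $B(x,r)$ is the closed ball. We write $f^+=\max\{f,0\}$ and $[f\leqslant\alpha]=\{x: f(x)\leqslant\alpha\}$. Let $f(x)$ be finite. The *Fréchet subdifferential* $\partial_Ff(x)$ is the set of $x^*$ with

$$f(u)-f(x)\geqslant\langle x^*,u-x\rangle+o(\|u-x\|).$$

The *limiting subdifferential* $\partial f(x)$ consists of the limits of sequences $x_k^*\in\partial_Ff(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. In particular it contains $\partial_Ff(x)$.

The *outer subdifferential* $\partial^>f(x)$ is obtained by requiring in addition that $f(x_k)>f(x)$. Allowing $x_k^*\in\partial f(x_k)$ here gives the same set. Indeed, each triple $(x_k,f(x_k),x_k^*)$ can be approximated arbitrarily well by one with a Fréchet subgradient, and the strict inequality survives.

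The *slope* of $f$ at $x$ is

$$|\nabla f|(x)=\limsup_{u\to x,\ u\ne x}\frac{(f(x)-f(u))^+}{\|u-x\|}.$$

The definition of $\partial_F f$ and the Cauchy–Schwarz inequality give

$$|\nabla f|(x)\leqslant\|x^*\|\quad\text{for all } x^*\in\partial_Ff(x).\tag{1.1}$$

Finally, the *Fréchet normal cone* $N_F(S,x)$ at $x\in S$ is the set of $x^*$ with $\langle x^*,u-x\rangle\leqslant o(\|u-x\|)$ for $u\in S$. The *limiting normal cone* $N(S,x)$ consists of the limits of Fréchet normals at points of $S$ tending to $x$.

## 2 The Criterion for Functions

The following is the theorem of Ioffe and Outrata.

**Theorem 2.1** *Let $f[\mathbb R^n\to\overline{\mathbb R}]$ be lower semicontinuous near a point $\bar x$ with $f(\bar x)=0$. Put $S=[f\leqslant0]$ and let $\bar\gamma>0$. Consider the following properties.*

(a) *Each $\gamma\in(0,\bar\gamma)$ admits a $\delta>0$ such that $\gamma\, d(x,S)\leqslant f^+(x)$ whenever $\|x-\bar x\|<\delta$.*

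(b) *Each $\gamma\in(0,\bar\gamma)$ admits a $\delta>0$ such that $\liminf f(x_k+h_k)/\|h_k\|\geqslant\gamma$ for all sequences $x_k\in S\cap B(\bar x,\delta)$ and $h_k\in N_F(S,x_k)\setminus\{0\}$ with $h_k\to0$.*

(c) *Each $\gamma\in(0,\bar\gamma)$ admits a $\delta>0$ such that $\|x^*\|\geqslant\gamma$ whenever $x^*\in\partial f(x)$, $\|x-\bar x\|<2\delta$ and $0<f(x)<\gamma\delta$.*

(d) *Every $x^*\in\partial^>f(\bar x)$ satisfies $\|x^*\|\geqslant\bar\gamma$.*

(e) *Each $\gamma\in(0,\bar\gamma)$ admits a $\delta>0$ such that $|\nabla f|(x)\geqslant\gamma$ whenever $\|x-\bar x\|<2\delta$ and $0<f(x)<\gamma\delta$.*

*Then* (e) $\Rightarrow$ (d) $\Leftrightarrow$ (c) $\Rightarrow$ (a) $\Leftarrow$ (b).

The substance of the theorem is the implication (c) $\Rightarrow$ (a). It rests on the following form of the decrease principle.

**Proposition 2.2** *Let $\gamma,r>0$. Let $f$ be lower semicontinuous and nonnegative on $B(x,r)$, with $f(x)<\gamma r$. Then there are $w$ and $w^*\in\partial_Ff(w)$ such that*

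$$\|w-x\|<r,\qquad f(w)\leqslant f(x),\qquad\|w^*\|<\gamma.$$

*Proof* Let $w$ minimize $f+\varphi$ over $B(x,r)$, where

$$\varphi(u)=\sqrt{\gamma^2\|u-x\|^2+(\gamma r-f(x))^2}.$$

The function $\varphi$ is smooth and $\varphi(u)>\gamma\|u-x\|$. Thus $f+\varphi$ exceeds $\gamma r$ on the boundary sphere, while it equals $\gamma r$ at the center. Hence $\|w-x\|<r$. Also $f(w)\leqslant f(x)$, because $\varphi(w)\geqslant\varphi(x)$. For $u$ near $w$,

$$f(u)-f(w)\geqslant\varphi(w)-\varphi(u)=\langle-\nabla\varphi(w),u-w\rangle+o(\|u-w\|).$$

So $w^*=-\nabla\varphi(w)$ belongs to $\partial_Ff(w)$, and $\|w^*\|=\gamma^2\|w-x\|/\varphi(w)<\gamma$. □

*Proof of Theorem 2.1* (c) $\Rightarrow$ (a). Given $\gamma$, take $\delta$ from (c), reduced if necessary so that $f$ is lower semicontinuous on $B(\bar x,2\delta)$. Suppose that $\|x-\bar x\|<\delta$ and $f^+(x)<\gamma\, d(x,S)$. Choose $r$ with

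$$f^+(x)/\gamma<r<d(x,S).$$

Then $f>0$ on $B(x,r)$, and $r<\delta$ because $\bar x\in S$. Proposition 2.2 gives $w^*\in\partial_Ff(w)$ with $\|w^*\|<\gamma$, $\|w-\bar x\|<2\delta$ and $0<f(w)\leqslant f(x)<\gamma\delta$. This contradicts (c).

(c) or (e) $\Rightarrow$ (d). Let $x^*=\lim x_k^*$, where $x_k^*\in\partial_Ff(x_k)$, $x_k\to\bar x$ and $0<f(x_k)\to0$. For each $\gamma\in(0,\bar\gamma)$ we have $\|x_k^*\|\geqslant\gamma$ for large $k$, either by (c) or by (e) and (1.1). Hence $\|x^*\|\geqslant\bar\gamma$.

(d) $\Rightarrow$ (c). If (c) fails for some $\gamma$, then taking $\delta=1/k$ gives $x_k\to\bar x$ with $0<f(x_k)\to0$, and $x_k^*\in\partial f(x_k)$ with $\|x_k^*\|<\gamma$. A cluster point of $(x_k^*)$ lies in $\partial^>f(\bar x)$ and has norm at most $\gamma<\bar\gamma$.

(b) $\Rightarrow$ (a). Here we keep the nearest point argument of [10]. If (a) fails for some $\gamma$, there are $u_k\to\bar x$ with $f^+(u_k)<\gamma\, d(u_k,S)$. The set $S$ contains $\bar x$ and is closed near it, so for large $k$ there is a point $x_k\in S$ nearest to $u_k$. Put $h_k=u_k-x_k$. Then $0<\|h_k\|\leqslant\|u_k-\bar x\|$, so $h_k\to0$ and $x_k\to\bar x$. Expanding $\|u_k-s\|^2\geqslant\|h_k\|^2$ gives

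$$2\langle h_k,s-x_k\rangle\leqslant\|s-x_k\|^2\quad\text{for all } s\in S,$$

so $h_k\in N_F(S,x_k)$. As $f(x_k+h_k)<\gamma\, d(u_k,S)\leqslant\gamma\|h_k\|$, property (b) fails for every constant in $(\gamma,\bar\gamma)$. □

**Remark 1** In Proposition 2.2 a paraboloid, as in [12], requires $f(x)<\gamma r/2$ for the same argument, and so loses a factor of 2. The power penalties of [3, 4] can recover the constant: one may use $(\gamma r/p)(\|u-x\|/r)^p$ with $p>1$ so close to 1 that $pf(x)<\gamma r$. The hyperboloid needs no auxiliary exponent, and its gradient bound holds wherever the minimizer falls.

**Remark 2** Theorem 2.1 remains true for any norm $\|\cdot\|$ on $\mathbb R^n$, with subgradients measured in the dual norm. In Proposition 2.2 take

$$\varphi(u)=\gamma\int\|u-x-z\|\,\rho(z)\,dz,$$

where $\rho$ is a smooth even probability density supported in $B(0,\eta)$ and $0<\eta<r-f(x)/\gamma$. This function is smooth, $\gamma$-Lipschitz, convex and symmetric about $x$, hence minimal at $x$. Moreover $\varphi(x)\leqslant\gamma\eta$, and $\varphi(u)\geqslant\gamma\|u-x\|$ by Jensen's inequality. So $f+\varphi$ is less than $\gamma r$ at the center and at least $\gamma r$ on the sphere. The same proof gives a subgradient of dual norm at most $\gamma$, and starting from a slightly smaller $\gamma$ makes the inequality strict. In (b) $\Rightarrow$ (a) one still takes $x_k$ to be a Euclidean nearest point. The inequality $d(u_k,S)\leqslant\|h_k\|$ used there holds in every norm.

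The first implication of the theorem can be reversed. This is noted in [10] for continuous $f$. The lower semicontinuous case is known from [7], see also [11, Proposition 2.1(vi)], where it relies on the fuzzy sum rule. It too follows directly from Proposition 2.2.

**Proposition 2.3** *Under the assumptions of Theorem 2.1, properties* (c), (d) *and* (e) *are equivalent.*

*Proof* Only (c) $\Rightarrow$ (e) remains. Take $\gamma$ and $\delta$ as in the proof of (c) $\Rightarrow$ (a). Suppose that $\|x-\bar x\|<2\delta$, $0<f(x)<\gamma\delta$ and $|\nabla f|(x)<\sigma<\gamma$. For small $r>0$ the ball $B(x,r)$ lies in the interior of $B(\bar x,2\delta)$, and on it

$$f\geqslant f(x)-\sigma r>0.$$

Apply Proposition 2.2 to $f-f(x)+\sigma r$, whose value at $x$ is $\sigma r<\gamma r$. We get $w\in B(x,r)$ with $0<f(w)\leqslant f(x)$, and $w^*\in\partial_Ff(w)$ with $\|w^*\|<\gamma$. This contradicts (c). □

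## 3 The Criterion for Set-Valued Mappings

Let $F[\mathbb R^n\rightrightarrows\mathbb R^m]$ have closed graph and let $\bar y\in F(\bar x)$. The mapping $F$ is *subregular* at $(\bar x,\bar y)$ if, for some $K>0$,

$$d(x,F^{-1}(\bar y))\leqslant K\,d(\bar y,F(x))\quad\text{for all $x$ near $\bar x$.}\tag{3.1}$$

The infimum of such $K$ is the *modulus* of subregularity. Inequality (3.1) gives $d(x,F^{-1}(\bar y))\leqslant K\|y-\bar y\|$ for all $x\in F^{-1}(y)$ near $\bar x$. That is, $F^{-1}$ is *calm* at $(\bar y,\bar x)$ with the same constant.

As usual, $x^*\in D^*F(x|y)(y^*)$ means that $(x^*,-y^*)\in N(\operatorname{Graph}F,(x,y))$.

**Definition** ([10]) The *outer coderivative* $D^*_>F(\bar x|\bar y)(y^*)$ is the set of $x^*$ for which there are $(x_k,y_k,x_k^*,y_k^*)\to(\bar x,\bar y,x^*,y^*)$ with the following properties:

- $y_k$ is a point of $F(x_k)$ nearest to $\bar y$, and $y_k\ne\bar y$;
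- $y_k^*$ is a positive multiple of $y_k-\bar y$;
- $x_k^*\in D^*F(x_k|y_k)(y_k^*)$.

We consider the condition

$$\|x^*\|\geqslant\gamma\|y^*\|\quad\text{whenever}\quad x^*\in D^*_>F(\bar x|\bar y)(y^*).\tag{3.2}$$

In [10] the passage from Theorem 2.1 to (3.2) uses a formula for limiting subdifferentials of marginal functions. It is enough to carry out the familiar computation for Fréchet subgradients, which we include.

**Proposition 3.1** *Let $F$ have closed graph containing $(\bar x,\bar y)$, and let (3.2) hold with some $\gamma>0$. Then $F$ is subregular at $(\bar x,\bar y)$ and $F^{-1}$ is calm at $(\bar y,\bar x)$, both with modulus at most $\gamma^{-1}$.*

*Proof* Put $f(x)=d(\bar y,F(x))$. For $\alpha\geqslant0$, the set $[f\leqslant\alpha]$ is the projection to $\mathbb R^n$ of $\operatorname{Graph}F\cap(\mathbb R^n\times B(\bar y,\alpha))$. It is closed because the ball is compact. So $f$ is lower semicontinuous, and $[f\leqslant0]=F^{-1}(\bar y)$. By Theorem 2.1 it suffices to verify (d) with $\bar\gamma=\gamma$.

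Let $x^*=\lim x_k^*$, where $x_k^*\in\partial_Ff(x_k)$, $x_k\to\bar x$ and $0<f(x_k)\to0$. Choose $y_k\in F(x_k)$ nearest to $\bar y$, so that $y_k\to\bar y$. The unit vector $y_k^*=(y_k-\bar y)/\|y_k-\bar y\|$ is the gradient of $\|\cdot-\bar y\|$ at $y_k$. For fixed $k$ and $(u,v)\in\operatorname{Graph}F$ tending to $(x_k,y_k)$,

$$\begin{aligned}\langle x_k^*,u-x_k\rangle&\leqslant f(u)-f(x_k)+o(\|u-x_k\|)\\&\leqslant\|v-\bar y\|-\|y_k-\bar y\|+o(\|u-x_k\|)\\&=\langle y_k^*,v-y_k\rangle+o(\|u-x_k\|+\|v-y_k\|).\end{aligned}$$

Thus $(x_k^*,-y_k^*)$ is a Fréchet normal to the graph at $(x_k,y_k)$, and $x_k^*\in D^*F(x_k|y_k)(y_k^*)$. Along a subsequence, $y_k^*$ converges to a unit vector $y^*$. Then $x^*\in D^*_>F(\bar x|\bar y)(y^*)$, and (3.2) gives $\|x^*\|\geqslant\gamma$. □

For convex graphs the condition is also necessary. The argument is the one behind [10, Proposition 2.6], applied directly to the graph.

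**Theorem 3.2** *Let $F$ have closed convex graph containing $(\bar x,\bar y)$. Then $F$ is subregular at $(\bar x,\bar y)$ if and only if (3.2) holds with some $\gamma>0$.*

*Proof* Sufficiency is Proposition 3.1. For necessity, assume (3.1) and take sequences as in the Definition. Let $p_k$ be the point of $F^{-1}(\bar y)$ nearest to $x_k$.

A Fréchet normal $z^*$ to a convex set $C$ at $z$ satisfies $\langle z^*,z'-z\rangle\leqslant0$ for all $z'\in C$, as one sees by testing along the segment from $z$ to $z'$. This inequality passes to limiting normals. Apply it to the normal $(x_k^*,-y_k^*)$ at $(x_k,y_k)$ and the point $(p_k,\bar y)$ of the graph. For large $k$ we get

$$\|y_k^*\|\,\|y_k-\bar y\|=\langle y_k^*,y_k-\bar y\rangle\leqslant\langle x_k^*,x_k-p_k\rangle\leqslant K\|x_k^*\|\,\|y_k-\bar y\|,$$

where the last step uses (3.1). Dividing by $\|y_k-\bar y\|>0$ and passing to the limit gives (3.2) with $\gamma=K^{-1}$. □
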